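# Necklace Minors and the Integrality Gap of the Line Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak the line cut relaxation of the line connectivity problem can be on a given connected graph, in the worst case over all terminals, lines, and costs. The answer is governed by the length $\nu$ of a longest *necklace minor*. For $\nu\to\infty$, the worst integrality gap lies between $(1-o(1))\ln\nu$ and $(2+o(1))\ln\nu$, and every leading constant between 1 and 2 occurs. Adding the line partition inequalities does not change these bounds. A randomized polynomial time algorithm achieves the upper bound in expectation.

## 1 Introduction

An instance of the *line connectivity problem* (LCP) of Borndörfer, Neumann, and Pfetsch [4] consists of a connected simple graph $G=(V,E)$, a set $T\subseteq V$ of at least two *terminals*, and a set $L$ of *lines* with costs $C\in\mathbb R^L_+$. A line is a simple path with at least one edge, and each edge lies on some line. One looks for a cheapest set of lines whose union connects the terminals. A line *crosses* a node set $W$ if it contains an edge of $\delta(W)$. With $L_{\delta(W)}$ denoting the set of these lines, the problem reads

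$$
(\mathrm{LCP}_{cut})\qquad \min\Big\{\sum_{\ell\in L}C_\ell x_\ell \;\Big|\; \sum_{\ell\in L_{\delta(W)}}x_\ell\ge1 \text{ for } \emptyset\subsetneq W\cap T\subsetneq T,\ \ x\in\{0,1\}^L\Big\}.
$$

We write $\mathrm{opt}$ for its value and $\mathrm{lp}$ for the value of its LP relaxation.

In line planning, the graph is the existing infrastructure, while lines, costs, and terminals vary. We therefore fix $G$ and ask for

$$\gamma(G):=\sup\{\mathrm{opt}/\mathrm{lp}\mid T,L,C \text{ form an instance on } G \text{ with } \mathrm{lp}>0\}.$$

For the Steiner tree problem, where lines are single edges, the corresponding number is at most 2 on every graph. For LCP it depends on how freely a path can move through $G$. The hardness proof in [4] encodes set covering by routing lines through a complete graph, and a tree leaves no room for this.

A *necklace* of length $t$ is a sequence of disjoint node sets $S_0,\dots,S_t$, each inducing a connected subgraph, with at least two edges between any two consecutive sets. Let $\nu=\nu(G)$ be the largest length of a necklace in $G$. We prove that every connected graph satisfies

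$$\ln(\nu+3)-O(\ln\ln(\nu+3))\ \le\ \gamma(G)\ \le\ 2\ln(\nu+3)+O(\ln\ln(\nu+3)),$$

and that neither leading constant can be improved. Here and below, the constants in $O(\cdot)$ are absolute.

LCP was studied further as the *Steiner connectivity problem* [3]. It is a node-weighted Steiner tree problem on the node-line incidence graph. Hence it has an $O(\log|T|)$-approximation [11], also relative to the LP [1], which gives $\gamma(G)=O(\log|V|)$. For lines with at most $k$ edges, the ratio $k+1$ is achieved in [2]. Neither bound is constant on trees. The constant ratio of [8] needs an excluded minor in the incidence graph, which can be dense even if $G$ is a path. If $G$ is a tree and $T=V$, then LCP is weighted tree augmentation, whose gap was recently shown to be below 2 [17]; our constant for trees does not compete with this. We know of no earlier result that determines the order of $\gamma(G)$ for general $G$.

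Several of our tools come from earlier work. The parameter $\nu$ is due to Bougeret, Jansen, and Sau [6], who show, in a study of kernels for vertex cover, that it is bounded exactly when *bridge-depth* is bounded. Node sets shattered by paths appear in [13]. The moats of Section 4 follow [10]. Node-weighted Steiner problems are reduced to covering problems in [5, 14], and are solved by sampling and then connecting in [12]. Repeated halving and the ordering in Lemma 4.2 are the quasi-uniform sampling method of [7, 16]. We give the arguments in full, since we need the leading constant.

The paper has four further sections. Section 2 relates necklaces to two other parameters and proves the lower bound. Section 3 counts line cuts, and Section 4 turns this count into a rounding algorithm. Section 5 contains the main theorem, its sharpness, and consequences for approximability.

## 2 Necklaces and Set Covering

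We call a node set *connected* if it induces a connected subgraph. An *ear* of a subgraph $H$ is a path with two distinct ends in $H$ that has no edge and no inner node in $H$. Let $\mu(G)$ be the largest number of pairwise node-disjoint ears that a path of $G$ can have. A node set $D$ is *shattered* if there is a node $r\notin D$ such that every $Z\subseteq D$ is the intersection of $D$ with a path starting in $r$. Let $\sigma(G)$ be the largest size of a shattered set.

**Lemma 2.1.** *Let $G$ have a necklace of length $t\ge1$, and let $n=\lceil t/2\rceil$. Then there are disjoint connected sets $U_1,\dots,U_n$ and a path $Q$ with the following properties.*

1. *$Q$ consists of paths $Q_j\subseteq G[U_j]$, $j=1,\dots,n$, joined in this order by single edges.*
2. *$G[U_j]$ contains a path $Q_j'$ with the same ends as $Q_j$ that visits a node $d_j\notin Q_j$.*

*Proof.* Let $U_j=S_{2j-2}\cup S_{2j-1}$. Choose nodes $a_j\in S_{2j-2}$ and $b_j\in S_{2j-1}$ such that $b_ja_{j+1}$ is an edge for $j<n$. The two edges between $S_{2j-2}$ and $S_{2j-1}$ yield two different $(a_j,b_j)$-paths in $G[U_j]$. Let $Q_j$ be a shortest such path and $Q_j'$ another one. Since $Q_j$ is induced, $Q_j'$ has a node outside $Q_j$. □

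**Proposition 2.2.** *For every graph, $\sigma\ge\nu/2$ and $\mu\le4\nu(\nu+1)$.*

*Proof.* In Lemma 2.1 we can replace any selection of the $Q_j$ by the $Q_j'$. Thus $\{d_1,\dots,d_n\}$ is shattered, which proves the first inequality.

Now let $P$ be a path with $\mu$ disjoint ears $E_i$, and let $a_i<b_i$ be the ends of $E_i$ in the order of $P$. Suppose that $h$ ears are nested, say $a_1<\dots<a_h<b_h<\dots<b_1$. Then the sets
$$E_i\cup P[a_i,a_{i+1})\cup P(b_{i+1},b_i]\quad(i<h),\qquad E_h$$
form a necklace, so $h\le\nu+1$. By Mirsky's theorem there are $k\ge\mu/(\nu+1)$ ears of which no two are nested. Number them such that $a_1<\dots<a_k$ and $b_1<\dots<b_k$.

Put the ears that start before $b_1$ into a first group, remove them, and repeat. All ears of group $j$ end before the first ear of group $j+1$ ends, and hence before group $j+2$ starts. Taking the odd or the even groups, we get at least $k/2$ ears in groups that span disjoint parts of $P$.

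Consider a group of $g$ ears, renumbered such that $a_1<\dots<a_g<b_1<\dots<b_g$. If $g\ge2$, the sets
$$E_i\cup P[a_i,a_{i+1})\cup P[b_i,b_{i+1})\quad(i<g),\qquad E_g$$
form a necklace of length $g-1$. If $g=1$, we split the cycle $E_1\cup P[a_1,b_1]$ into $\{a_1\}$ and the rest. In both cases we get a necklace of length at least $g/2$, with $a_1$ in its first set and $b_g$ in its last. Merge the last set of each chosen group with the first set of the next one and the part of $P$ between them. This gives $\nu\ge k/4$. □

We next transfer the reduction of [4] to arbitrary graphs. Let $(V_1,\dots,V_k)$, $k\ge2$, be a partition of $V$ with a terminal in each class. The associated *line partition inequality* [4] is $\sum_\ell a_\ell x_\ell\ge k-1$, where $a_\ell+1$ is the number of classes that $\ell$ visits. For $k=2$ these are the constraints of $(\mathrm{LCP}_{cut})$. Let $\gamma^+(G)\le\gamma(G)$ be the worst gap on $G$ after all these inequalities have been added.

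**Lemma 2.3.** *Let $\mathcal Z$ be a family of nonempty sets with union $D\subseteq V$, and let $r\in V\setminus D$. Suppose that for every $Z\in\mathcal Z$ we are given a path $P_Z$ that starts in $r$ and has $P_Z\cap D=Z$. Then there is an instance on $G$ with $T=D\cup\{r\}$ such that:*

1. *$\mathrm{opt}$ is the least number of members of $\mathcal Z$ that cover $D$, and every solution yields a cover of no larger cost.*
2. *Every fractional cover yields a vector of the same cost that satisfies all line partition inequalities.*

*Proof.* Take the paths $P_Z$ as lines of cost 1, and every edge not covered by them as a line of cost $|D|$. A cover connects all terminals to $r$. Conversely, a solution either costs at least $|D|$ or consists of paths $P_Z$ that together visit all of $D$. This proves Part 1.

Let $x$ be a fractional cover, extended by zero. Consider a partition with $r\in V_1$, and choose terminals $t_i\in V_i$ for $i\ge2$. Every $P_Z$ visits $V_1$, so its coefficient is at least the number of $t_i$ in $Z$. Adding the covering constraints of $t_2,\dots,t_k$ gives the inequality. □

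**Proposition 2.4.** *If $G$ has a shattered set of size $n\ge3$, then $\gamma^+(G)\ge\ln n-O(\ln\ln n)$.*

*Proof.* We apply Lemma 2.3 to a standard random instance on the shattered set $D$, and may assume that $n$ is large. Let $p=1/\ln n$. Draw $n$ subsets of $D$, each containing each element independently with probability $p$.

By the Chernoff bound, with probability at least $1-n\exp(-p^3n/2)$ every element lies in at least $(1-p)pn$ sets. Then there is a fractional cover of value at most $1/((1-p)p)$.

Let $q=\lfloor(1-p)(\ln n-4\ln\ln n)/p\rfloor\le\ln^2n$. Since $1-p\ge e^{-p/(1-p)}$, we have $(1-p)^q\ge(\ln^4n)/n$. Hence $q$ given sets cover $D$ with probability at most $\exp(-\ln^4n)$. There are at most $\exp(\ln^3n)$ choices of $q$ sets, so with probability tending to 1 none of them is a cover. The gap is then at least $(1-p)^2(\ln n-4\ln\ln n)$. □

## 3 Counting Line Cuts

Let $\mu=\mu(G)$. We show that $N$ lines form only $O((\mu+1)N)$ different line cuts of a given size on a laminar family of connected sets.

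The proof uses depth-first search forests. If $F$ is such a forest of a graph, every edge of the graph joins a node, its *lower end*, to a proper ancestor in $F$, its *upper end*.

**Lemma 3.1.** *Let $G'$ be a graph with $\mu(G')\le\mu$, let $F$ be a depth-first search forest of $G'$, and let $P$ be a path in $G'$.*

1. *At most $4\mu$ edges of $P$ are not in $F$.*
2. *If $Y$ is a matching of edges not in $P$ whose lower ends lie on $P$, then $|Y|\le6\mu+1$.*

*Proof.* Deleting the edges outside $F$ splits $P$ into $k$ *pieces*, each of which is a subtree of $F$.

1. Each piece is incident with at most two of the $k-1$ deleted edges. Hence at least $(k-1)/2$ pieces contain the upper end of a deleted edge. For each such piece $K$, take one such edge and follow the tree path from its upper end down to its lower end, which is not in $K$. The part from the last node in $K$ to the next node on $P$ is an ear $E_K$ of $P$.

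   For every node of $E_K$ except the topmost, the nearest proper ancestor on $P$ lies in $K$. The topmost node lies in $K$ itself. So two of these ears can meet only if the top of one is the bottom of the other, and each ear meets at most one ear above it and one below it. The ears thus form descending strings. Taking every second ear of each string gives $\mu\ge(k-1)/4$.

2. From the top node of each piece, walk upwards in $F$ as long as the nodes reached are outside $P$. These at most $k$ paths, taken without their starting nodes, cover all nodes outside $P$ that have a descendant on $P$. Two of them that meet coincide from there upwards. By shortening them, we cover the same nodes with at most $k$ disjoint paths that avoid $P$.

   An edge of $Y$ with its upper end on $P$ is an ear of $P$. All other upper ends lie on our disjoint paths. On each path we pair consecutive upper ends, leaving at most one unpaired. Two paired edges and the subpath between their upper ends form an ear of $P$. As $Y$ is a matching, all these ears are disjoint. Hence $|Y|\le2\mu+k\le6\mu+1$. □

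In the following, $A$ is a multiset of $N\ge1$ lines whose copies are regarded as distinct. The *trace* of a node set $W$ is the set $A_{\delta(W)}$ of copies that cross $W$.

**Lemma 3.2.** *A family of pairwise disjoint connected sets with nonempty and pairwise different traces has at most $(26\mu+9)N$ members.*

*Proof.* Let $H$ be the union of the lines in $A$. Every member $W$ meets $H$. We write $H[W]$ for the subgraph of $H$ induced by its nodes in $W$.

If $H[W]$ is disconnected, choose a shortest path in $G[W]$ between two components of $H[W]$. It is an ear of $H$ whose ends are not adjacent in $H$. Let $G'$ arise from $H$ by adding, for each such $W$, an edge between these two ends. The new edges form a matching. Since $G$ contains a subdivision of $G'$, we have $\mu(G')\le\mu$.

Take a depth-first search forest of $G'$. The lower end of every new edge lies on one of the $N$ lines. By Part 2 of Lemma 3.1, there are at most $(6\mu+1)N$ members with $H[W]$ disconnected. Part 1 gives
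$$|E(H)|-|V(H)|\le4\mu N.\tag{1}$$

Let $X$ consist of the ends of the lines and the nodes of degree at least 3 in $H$. At most $2N$ nodes have degree 1, and $\sum_v(\deg_Hv-2)\le8\mu N$ by (1). So at most $(8\mu+2)N$ nodes have degree at least 3, and $|X|\le(8\mu+4)N$. This also bounds the number of members that meet $X$.

The edges of $H$ decompose into *branches*, that is, paths with both ends in $X$ and no inner node in $X$. Their number is $|X|+|E(H)|-|V(H)|\le(12\mu+4)N$. For each remaining member $W$, the graph $H[W]$ is connected and avoids $X$, so it lies in the interior of one branch. The trace of $W$ then consists of exactly those copies that contain this branch. Hence each branch accounts for at most one member. Adding the three bounds proves the claim. □

**Proposition 3.3.** *Let $\kappa:=52\mu+19$. For every $M\ge1$, the members of a laminar family of connected sets have at most $\kappa N$ different traces of size exactly $M$.*

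*Proof.* Keep one member for each such trace and consider the inclusion forest of the kept sets. Its leaves are disjoint, so there are at most $(26\mu+9)N$ of them. The same bound holds for the sets with at least two children.

Let $W$ have exactly one child $W'$. The two traces differ and have the same size, so some copy crosses $W'$ but not $W$. This copy is contained in $W$ but not in $W'$, and therefore $W$ is the unique smallest kept set that contains it. Hence at most $N$ sets have exactly one child. □

## 4 A Rounding Algorithm

We first select a laminar family of constraints of $(\mathrm{LCP}_{cut})$. For $v\in V$, let $\operatorname{dist}(v)$ be the least cost of a sequence of lines that connects a terminal to $v$, and let $\pi(v)$ be such a terminal. For $v\in T$ we set $\operatorname{dist}(v)=0$ and $\pi(v)=v$. Define
$$\alpha_\ell:=\min_{v\in\ell}\operatorname{dist}(v),\qquad\beta_\ell:=\alpha_\ell+C_\ell .$$

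For $\tau\ge0$, let $G_\tau$ be the subgraph formed by $T$ and all lines with $\beta_\ell\le\tau$. Each of its nodes $v$ has $\operatorname{dist}(v)\le\tau$. The lines of a cheapest sequence to $v$ satisfy $\beta_\ell\le\operatorname{dist}(v)$, so every component of $G_\tau$ contains a terminal.

Let $\tau^*$ be the first time at which $G_\tau$ is connected. For $\tau<\tau^*$, the node sets of the components of $G_\tau$ are the *moats* of time $\tau$. The moats of all times form a laminar family $\mathcal W$ of connected sets, and each of them defines a constraint of $(\mathrm{LCP}_{cut})$.

A line that crosses a moat of time $\tau$ satisfies $\alpha_\ell\le\tau<\beta_\ell$. We call a line *active* at these times. Thus $\ell$ is active during a period of length $C_\ell$.

Given $L'\subseteq L$, join two moats of time $\tau$ whenever a line of $L'$ meets both. We call the resulting components *classes* and denote their number by $\rho_{L'}(\tau)$.

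**Lemma 4.1.** *Every $L'\subseteq L$ can be completed in polynomial time to a feasible solution, at an additional cost of at most $2\int_0^{\tau^*}\rho_{L'}(\tau)\,d\tau$.*

*Proof.* For $s,t\in T$, let $w(s,t)$ be the least cost of connecting $s$ and $t$ when the lines of $L'$ are free. We buy the connections of a minimum spanning tree on $T$ with respect to $w$. Its weight is $\int_0^\infty(c(\theta)-1)\,d\theta$, where $c(\theta)$ is the number of components of the graph $J_\theta$ on $T$ formed by the pairs with $w\le\theta$.

Let $\beta_\ell\le\tau$ and let $u\in\ell$ attain $\alpha_\ell$. Every $v\in\ell$ satisfies
$$w(\pi(u),\pi(v))\le\alpha_\ell+C_\ell+\operatorname{dist}(v)\le2\tau.$$
So $\pi$ maps each component of $G_\tau$ into one component of $J_{2\tau}$. If a line of $L'$ contains two nodes $u,v$ of $G_\tau$, then $w(\pi(u),\pi(v))\le\operatorname{dist}(u)+\operatorname{dist}(v)\le2\tau$ as well. Since $\pi$ fixes the terminals, $c(2\tau)\le\rho_{L'}(\tau)$ for $\tau<\tau^*$, and $c(2\tau)=1$ for $\tau\ge\tau^*$. □

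**Lemma 4.2.** *Let $\mathcal W'\subseteq\mathcal W$, and let each $W\in\mathcal W'$ be crossed by at least $M\ge1$ copies of a multiset $A$ of lines. In polynomial time we can assign to each $W\in\mathcal W'$ a* head*, consisting of $M$ copies that cross $W$, and an* anchor *in this head, such that each copy is the anchor for at most $\kappa M$ different heads.*

*Proof.* We delete the copies one at a time. While $N\ge 1$ copies remain, they form at most $\kappa N$ different traces of size $M$ by Proposition 3.3. Choose a copy $a$ that lies in the fewest of these traces, hence in at most $\kappa M$. Every $W$ whose current trace has size $M$ and contains $a$ receives this trace as its head and $a$ as its anchor. Then delete $a$. Each $W$ is treated exactly once, namely when the size of its trace drops from $M$ to $M-1$. □

Let $\lambda=\ln\kappa$. Let $M_*$ be the least power of two with $M_*\ge\lambda^4$, and let $M_0$ be the least power of two with $M_0\ge|L|M_*$. Since $\kappa\ge19$, we have $M_*\ge128$. The algorithm has four steps.

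1. Compute an optimal LP solution $x$, using the separation algorithm of [4]. Let $A$ contain $\lfloor(M_0+|L|)x_\ell\rfloor$ copies of each line $\ell$. Set $M=M_0$, $\mathcal W'=\mathcal W$, and $R=\emptyset$.
2. While $M>M_*$, do the following. Assign heads and anchors. Keep each copy independently with probability $\frac12+M^{-1/4}$. If fewer than $M/2$ copies in the head of $W$ are kept, add the anchor of $W$ to $R$ and remove $W$ from $\mathcal W'$. Replace $A$ by the kept copies and $M$ by $M/2$.
3. Assign heads and anchors for $M=M_*$. Keep each copy independently with probability $p=\ln(\kappa M_*^2)/M_*\le1$. If no copy in the head of $W$ is kept, add the anchor of $W$ to $R$. Let $L'$ consist of $R$ and the kept lines.
4. Complete $L'$ by Lemma 4.1.

Whenever heads are assigned, each moat in $\mathcal W'$ is crossed by at least $M$ copies of $A$, and each other moat is crossed by a line of $R$. For $M=M_0$ this holds because rounding down loses fewer than $|L|$ copies in any constraint, and Step 2 preserves it.

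**Theorem 4.3.** *There is a randomized polynomial time algorithm that computes, for every instance of LCP, a feasible solution of expected cost at most*
$$\big(\ln(\mu+3)+O(\ln\ln(\mu+3))\big)\cdot\mathrm{lp},\qquad\mu=\mu(G).$$

*Proof.* We bound the costs of the kept lines, of $R$, and of the completion in turn.

Let $z_M$ be the expectation of $C(A)/M$ at the start of the round with parameter $M$, where $C(A)$ counts all copies. Then $z_{M_0}\le(1+1/M_*)\,\mathrm{lp}$ and $z_{M/2}=(1+2M^{-1/4})z_M$. The sum of $2M^{-1/4}$ over the powers of two $M>M_*$ is at most $11/\lambda$. Hence, for all $M$,
$$z_M\le z:=(1+1/M_*)\,e^{11/\lambda}\,\mathrm{lp}=(1+O(1/\lambda))\,\mathrm{lp}.$$
As $M_*<2\lambda^4$, the lines kept in Step 3 have expected cost at most
$$z\ln(\kappa M_*^2)\le(\lambda+8\ln\lambda+2)\,z.\tag{2}$$

In Step 2, a given head has fewer than $M/2$ kept copies with probability at most $e^{-2\sqrt M}$, by Hoeffding's inequality. By Lemma 4.2, a given copy enters $R$ in this round with probability at most $\kappa Me^{-2\sqrt M}$. Since $\sqrt M\ge\lambda$, the expected cost of these copies is at most $M^2e^{-\sqrt M}z$. In Step 3, a head has no kept copy with probability at most $e^{-pM_*}=1/(\kappa M_*^2)$. So a copy enters $R$ with probability at most $1/M_*$. Summing over all rounds gives
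$$\mathbb E\,C(R)=O(z).\tag{3}$$

For the completion, fix a time $\tau<\tau^*$ and condition on $A$ and $\mathcal W'$ at the start of Step 3. We may assume that the copies $a\in A$ receive independent uniform numbers $\xi_a\in[0,1]$, and that $a$ is kept if $\xi_a\le p$. For each copy $a$ that crosses a moat of time $\tau$ in $\mathcal W'$, fix one such moat $W_a$ before the numbers are drawn. Call $a$ *leading* if it has the smallest number among all copies that cross $W_a$. This has probability at most $1/M_*$, and a leading copy is active at time $\tau$.

A line of $R$ crosses moats of at most one class. So the number of classes that contain a moat crossed by $R$ is at most the number of active lines in $R$.

In any other class, all moats belong to $\mathcal W'$ and are crossed by kept copies. Among the copies that cross a moat of this class, let $a$ have the smallest number. Then $a$ is kept, so $W_a$ belongs to the class, and $a$ is leading. Different classes yield different copies. Therefore
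$$\mathbb E\,\rho_{L'}(\tau)\le\mathbb E\,|\{\ell\in R\text{ active at }\tau\}|+\tfrac1{M_*}\,\mathbb E\,|\{a\in A\text{ active at }\tau\}|.$$
We integrate over $\tau$ and apply Lemma 4.1. The expected cost of Step 4 is at most $2\,\mathbb E\,C(R)+2z$. Together with (2) and (3), the total is at most $(\lambda+8\ln\lambda+O(1))\,\mathrm{lp}$, as claimed.

The algorithm need not know $\mu$. It returns a feasible solution for any assumed value, so we try all integers from $0$ to $|V|/2$ and take the best result. All multisets have polynomial size. Rounding the sampling probabilities up to multiples of $1/M$ changes only the $O(1)$ term. □

For example, if $f$ nodes meet all cycles of $G$, then $\mu\le2f$. Indeed, a path with $\mu$ disjoint ears has maximum degree at most 3 and cyclomatic number $\mu$, and deleting a node lowers this number by at most 2. The ratio on such graphs is thus $(1+o(1))\ln f$ for $f\to\infty$, whatever the number of terminals and the length of the lines.

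## 5 Analysis of the Integrality Gap

**Theorem 5.1.** *Let $G$ be a connected graph with at least one edge, and let $\nu=\nu(G)$. Then*
$$\ln(\nu+3)-O(\ln\ln(\nu+3))\le\gamma^+(G)\le\gamma(G)\le2\ln(\nu+3)+O(\ln\ln(\nu+3)).$$
*The algorithm of Theorem 4.3 achieves the upper bound in expectation.*

*Proof.* By Proposition 2.2, there is a shattered set of size $\lceil\nu/2\rceil$, and $\mu+3\le4(\nu+3)^2$. Apply Proposition 2.4 and Theorem 4.3. For $\nu\le4$, the lower bound follows from $\gamma^+(G)\ge1$. □

In particular, the gap is bounded on an arbitrary class of connected graphs if and only if $\nu$ is bounded on it. The factor 2 between the two estimates cannot be removed.

**Proposition 5.2.** *For every $c\in[1,2]$ there is a sequence of connected graphs with $\nu\to\infty$ along which both $\gamma/\ln\nu$ and $\gamma^+/\ln\nu$ tend to $c$.*

*Proof.* Let $1\le h\le q$. A *twisted ladder* has the *levels* $\{u_i,v_i\}$, $i=0,\dots,h$, further nodes $d_1,\dots,d_h$, and the edge $u_hv_h$. Levels $i-1$ and $i$ are joined by two pairs of paths:
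$$\text{straight: } (u_{i-1},d_i,u_i),\ (v_{i-1},v_i);\qquad\text{crossed: }(u_{i-1},v_i),\ (v_{i-1},u_i).$$
Let $\Gamma$ consist of $q$ twisted ladders, with an edge from $v_0$ of each ladder to $u_0$ of the next.

Any choice of one pair for each $i$ forms, together with $u_hv_h$, a $(u_0,v_0)$-path. This path visits $d_i$ exactly if the straight pair was chosen. So the $qh$ nodes $d_i$ of $\Gamma$ are shattered. Moreover, $\mu(\Gamma)\le|V(\Gamma)|\le5qh$. By Proposition 2.4 and Theorem 4.3, both gaps are $(1+o(1))\ln(qh)$ for $q\to\infty$. With $h=\lceil q^{c-1}\rceil$, it remains to show that $q\le\nu(\Gamma)\le6q$.

For the lower bound, let $S_0$ consist of $u_0$ of the first ladder. Let $S_j$ be the $j$-th ladder without its node $u_0$, together with $u_0$ of the next ladder if there is one. These sets form a necklace of length $q$.

For the upper bound, take $U_1,\dots,U_n$ and $Q$ from Lemma 2.1, with $n=\lceil\nu/2\rceil$. Choose a cycle in each $\Gamma[U_j]$. Every cycle lies in one ladder and contains both nodes of some level $i\ge1$. To see this, regard $(u_{i-1},d_i,u_i)$ as an edge and consider the two neighbors on the cycle of a node of least level. Thus each ladder contains at most $h$ of the chosen cycles.

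Suppose that a ladder containing neither end of $Q$ has two of them. Then some $U_j$ contains a level $i$ of this ladder, and some $U_{j'}$, $j'\ne j$, contains a level $i'>i$. Level $i$ separates the part of the ladder beyond it from the rest of $\Gamma$, so the connected set $U_{j'}$ lies in that part. Hence $Q$ visits $U_j$ both before and after $U_{j'}$, contrary to Part 1 of Lemma 2.1. It follows that $n\le q+2h\le3q$. □

We finally turn to approximability and use two results on set covering. For every $\varepsilon>0$, it is NP-hard to approximate instances with $n$ elements within $(1-\varepsilon)\ln n$ [9]. For every large constant $b$, it is NP-hard to approximate instances with sets of size at most $b$ within $\ln b-O(\ln\ln b)$ [15].

**Corollary 5.3.**

1. *Let $\mathcal G$ be a minor-closed class of graphs. If $\nu$ is bounded on $\mathcal G$, then LCP on $\mathcal G$ has a randomized polynomial time algorithm with constant expected ratio. Otherwise, for every $\varepsilon>0$, it is NP-hard to approximate within $(1-\varepsilon)\ln|T|$.*
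2. *For every large constant $b$, LCP on graphs with $\mu\le b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$. The leading constant in Theorem 4.3 is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* 1. The first statement follows from Theorem 5.1. Let $\Delta_n$ consist of a path $(v_0,\dots,v_n)$ and nodes $d_1,\dots,d_n$, where $d_j$ is adjacent to $v_{j-1}$ and $v_j$. In Lemma 2.1, each $Q_j'$ contains an ear of $Q$ with inner node $d_j$ and both ends on $Q_j$. Contracting edges of $Q$ and of these ears yields a $\Delta_n$ minor. So if $\nu$ is unbounded, $\mathcal G$ contains every $\Delta_n$. In $\Delta_n$ the nodes $d_j$ are shattered by explicit paths starting in $v_0$, and Lemma 2.3 gives a polynomial reduction from set covering with $|T|=n+1$.

2. Take the complete bipartite graph between the ground set and new nodes $r_1,\dots,r_b$. Every ear contains some $r_i$, so $\mu\le b$. Represent a set $\{s_1,\dots,s_j\}$, $j\le b$, by the path $(r_1,s_1,r_2,s_2,\dots,r_j,s_j)$, and apply Lemma 2.3. □

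Since $\nu\le2\sigma$, our results also place $\gamma(G)$ between $(1-o(1))\ln\sigma$ and $(2+o(1))\ln\sigma$ for $\sigma\to\infty$. On every connected graph with large gap, the set covering construction of [4] therefore accounts for the worst gap up to a factor $2+o(1)$. We have not determined whether $\gamma(G)=(1+o(1))\ln\sigma(G)$ holds in general.

## References

[1] MohammadHossein Bateni, MohammadTaghi Hajiaghayi, and Vahid Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. arXiv:1304.7530, 2013.

[2] Ralf Borndörfer and Marika Karbstein. An approximation algorithm for the Steiner connectivity problem. ZIB-Report 13-54, revised 2016.

[3] Ralf Borndörfer, Marika Karbstein, and Marc E. Pfetsch. The Steiner connectivity problem. *Mathematical Programming*, 142:133–167, 2013.

[4] Ralf Borndörfer, Marika Neumann, and Marc E. Pfetsch. The line connectivity problem. ZIB-Report 08-31, 2008.

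[5] Sander Borst, Marek Eliáš, and Moritz Venzin. Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. arXiv:2410.18542, 2024.

[6] Marin Bougeret, Bart M. P. Jansen, and Ignasi Sau. Bridge-depth characterizes which structural parameterizations of vertex cover admit a polynomial kernel. In *Proc. ICALP*, 2020. arXiv:2004.12865.

[7] Timothy M. Chan, Elyot Grant, Jochen Könemann, and Malcolm Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. SODA*, 2012.

[8] Erik D. Demaine, MohammadTaghi Hajiaghayi, and Philip N. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Transactions on Algorithms*, 10(3), 2014.

[9] Irit Dinur and David Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[10] Michel X. Goemans and David P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24(2):296–317, 1995.

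[11] Philip N. Klein and R. Ravi. A nearly best-possible approximation algorithm for node-weighted Steiner trees. *Journal of Algorithms*, 19(1):104–115, 1995.

[12] Joseph Koutsoutis, Jesse Lerner, Roie Levin, and Jiawei Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.

[13] Evangelos Kranakis, Danny Krizanc, Berthold Ruf, Jorge Urrutia, and Gerhard J. Woeginger. VC-dimensions for graphs. Technical Report TR-255, Carleton University, 1994.

[14] Joseph Naor, Debmalya Panigrahi, and Mohit Singh. Online node-weighted Steiner tree and related problems. In *Proc. FOCS*, 2011.

[15] Luca Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC*, 2001.

[16] Kasturi Varadarajan. Weighted geometric set cover via quasi-uniform sampling. In *Proc. STOC*, 2010.

[17] The cut LP for weighted tree augmentation has integrality gap below two. arXiv:2612.37529, 2026.
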